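\documentclass[10pt,letterpaper,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
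\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}

\title{Langevin-within-split Gibbs sampling: convergence and bias without stochastic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two guarantees stated by Faye, Fall and Dobigeon for Langevin-within-split Gibbs sampling, namely geometric convergence and a bound on the stationary bias in Wasserstein distance. Convergence follows from a factorization of the kernel into Lipschitz steps. The bias is bounded by comparing one iteration with a Hamiltonian trajectory, using Taylor's formula, Liouville's theorem and the convexity of the square. No diffusion process is involved. The assumptions, step-size ranges and convergence rate are the original ones. The original constants are shown to be incorrect for some parameter values, and they are repaired. A variant of the argument shows that the bias is of first order in the step size.
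\end{abstract}

\section{Introduction}
Consider the recovery of an image $\bx\in\R^n$ from measurements $\by$ with negative log-likelihood $f(\bx,\by)=\frac{1}{2\sigma^2}\|\bA\bx-\by\|^2$. A regularization potential $g(\cdot)$ with weight $\beta>0$ leads to the posterior distribution
\begin{equation*}
p(\bx|\by)\propto\exp\left[-f(\bx,\by)-\beta g(\bx)\right].
\end{equation*}
Split Gibbs sampling \cite{vono} separates the two potentials by means of an auxiliary variable $\bz\in\R^n$ and a parameter $\rho>0$. Its target is
\begin{equation}\label{eq:target}
\pi_\rho(\bx,\bz)\propto\exp\Big[-f(\bx,\by)-\beta g(\bz)-\frac{\|\bx-\bz\|^2}{2\rho^2}\Big].
\end{equation}
When $g(\cdot)$ is built from a denoiser \cite{romano}, its gradient is available but $\bz$ cannot be drawn exactly given $\bx$. Faye, Fall and Dobigeon \cite{faye} replace this draw by one Langevin step, which defines the Langevin-within-split Gibbs sampler (LwSGS). Their main theoretical result has two parts: the chain converges geometrically to a unique stationary distribution \cite[Prop.~2]{faye}, and the squared Wasserstein distance from this distribution to $\pi_\rho$ is $\mathcal{O}(n\gamma)$ for a step size $\gamma$ \cite[Prop.~3]{faye}.\footnote{All references to \cite{faye} concern the arXiv version of February 2024.}

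The proof in \cite{faye} adapts that of Plassier \emph{et al.} \cite{plassier}. It couples the chain with a sequence of conditional Langevin diffusions and goes through seven lemmas, three of which rely on estimates from \cite{plassier,dm}. Shorter or sharper analyses exist for the unadjusted Langevin algorithm (ULA) and its noisy-gradient versions \cite{dk19,dmm,dk26,pw,paulin}. They rest on the Langevin diffusion or on gradient flows in the space of measures.

The purpose of this paper is to prove both parts by elementary means. Section~\ref{sec:model} rewrites LwSGS as a noisy ULA for the $\bz$-marginal of \eqref{eq:target}. Section~\ref{sec:analysis} relates the approach to earlier ones and states the results. It also shows that the two inequalities of \cite{faye} cannot hold for all parameters exactly as printed, and that the corrections made here are needed. Appendices~\ref{app:conv} and~\ref{app:bias} contain the proofs of the two parts. Appendix~\ref{app:first} proves a refinement on which they do not depend.\\

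\noindent\textbf{Notations and conventions.}
Euclidean and operator norms are written $\|\cdot\|$, $\bI$ is the $n\times n$ identity, and $\preceq$ is the order on symmetric matrices. The set of probability measures with finite second moment is $\mathcal{P}_2$. On it, $W_2^2(\tau,\tau')$ is the infimum of $\E\|\bY-\bZ\|^2$ over couplings $\bY\sim\tau$, $\bZ\sim\tau'$. This infimum is attained and $(\mathcal{P}_2,W_2)$ is a complete metric space \cite[Ths.~4.1 and 6.18]{villani}. Kernels act on measures from the right, so $RL$ means $R$ followed by $L$.

\section{Marginal formulation of LwSGS}\label{sec:model}
This section recalls the sampler and identifies the chain followed by $\bz$. The potential $g(\cdot)$ is smooth and strongly convex, as specified in Section~\ref{subsec:results}.

\subsection{Langevin-within-split Gibbs sampler}
Under $\pi_\rho$, the law of $\bx$ given $\bz$ is $\mathcal{N}(\bmu(\bz),\bQ^{-1})$, with
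\begin{gather*}
\bQ=\sigma^{-2}\bA^\top\bA+\rho^{-2}\bI,\qquad \bK=\rho^{-2}\bQ^{-1},\\
\bmu(\bz)=\sigma^{-2}\bQ^{-1}\bA^\top\by+\bK\bz .
\end{gather*}
Note that $\mathbf{0}\prec\bK\preceq\bI$. With $\beps$ and $\bxi$ independent standard Gaussian vectors, define the kernels
\begin{align*}
R:\ &(\bx,\bz)\mapsto \bz-\gamma\beta\nabla g(\bz)-\tfrac{\gamma}{\rho^2}(\bz-\bx)+\sqrt{2\gamma}\,\beps,\\
L:\ &\bz\mapsto\big(\bmu(\bz)+\bQ^{-1/2}\bxi,\ \bz\big).
\end{align*}
The first is the Langevin step and the second is the exact Gaussian draw. The LwSGS kernel analyzed in \cite{faye} is $P_{\rho,\gamma}=RL$.

\subsection{The chain of the splitting variable}
Let $\nu\propto e^{-U}$ be the $\bz$-marginal of $\pi_\rho$, so that $\pi_\rho=\nu L$, i.e., $\pi_\rho(\bx,\bz)=\nu(\bz)\,\mathcal{N}(\bx;\bmu(\bz),\bQ^{-1})$. Differentiate the logarithm of this identity in $\bz$ and evaluate at $\bx=\bmu(\bz)$, where the Gaussian factor has zero gradient. This gives
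\begin{align}
\nabla U(\bz)&=\beta\nabla g(\bz)+\rho^{-2}(\bz-\bmu(\bz)),\nonumber\\
\nabla^2U(\bz)&=\beta\nabla^2g(\bz)+\rho^{-2}(\bI-\bK).\label{eq:hess}
\end{align}
Hence, with $G(\bz)=\bz-\gamma\nabla U(\bz)$, the kernel $T=LR$ is
\begin{equation}\label{eq:T}
T:\ \bz\mapsto G(\bz)+\sqrt{2\gamma}\,\beps+\bzeta .
\end{equation}
This is ULA for $\nu$, perturbed by an independent noise
\begin{equation}\label{eq:zeta}
\bzeta\sim\mathcal{N}(\mathbf{0},\gamma^2\rho^{-2}\bK),\qquad \E\|\bzeta\|^2\le n\gamma^2/\rho^2 .
\end{equation}

\section{Proposed analysis}\label{sec:analysis}

\subsection{Related analyses}
The reduction to the $\bz$-chain by synchronous coupling is already in \cite{plassier,faye}, and Appendix~\ref{app:conv} is a streamlined form of that coupling. The interpretation \eqref{eq:T} as a noisy-gradient method on the marginal is used in \cite{nguyen} for a kinetic variant of LwSGS.

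The main simplification concerns the bias. For ULA with a potential satisfying $m\bI\preceq\nabla^2U\preceq M\bI$, a squared bias of order $n\gamma M/m$ was obtained in \cite{dmm} by convex analysis in Wasserstein space. The closest short proof is due to Dalalyan and Karagulyan \cite{dk26}, who also replace $M$ by an average smoothness constant. It combines a Gaussian perturbation lemma, proved with the Langevin diffusion, a gradient-step lemma and a smoothing lemma. In the same range $\gamma\le1/M$, the proof below uses one Taylor expansion along an ordinary differential equation and one pointwise inequality, Lemma~\ref{lem:three}. It needs no Brownian motion, no invariance theorem for a diffusion and no estimate of $\E U$ or $\E\|\nabla U\|^2$. The reason is that the velocity of a stationary Hamiltonian trajectory is standard Gaussian at all times, which bounds its displacement at once.

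The ingredients are known separately. A Langevin step is one leapfrog step of Hamiltonian Monte Carlo \cite{neal}, and comparison with the exact flow is standard for the unadjusted version of that method \cite{de,gouraud}. Lemma~\ref{lem:three} is a form of an inequality used by Pedrotti and Whalley \cite{pw}. What is proposed here is their combination.

\subsection{Theoretical results}\label{subsec:results}
The hypotheses are Assumptions 2 and 3 of \cite{faye}.

\begin{assumption}[Smoothness]\label{ass:smooth}
The potential $g(\cdot)$ is of class $\mathcal{C}^2$ and $\|\nabla^2g\|\le M_g$ on $\R^n$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
For some $m_g>0$, $\nabla^2g\succeq m_g\bI$ on $\R^n$.
\end{assumption}

Throughout, set
\begin{equation*}
m=\beta m_g,\quad M=\beta M_g+\rho^{-2},\quad C=1+\|\bK\|^2\le2 .
\end{equation*}
By \eqref{eq:hess}, the two assumptions give
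\begin{equation}\label{eq:mM}
m\bI\preceq\nabla^2U\preceq M\bI .
\end{equation}
The first result concerns convergence.

\begin{proposition}\label{prop:conv}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold and $0<\gamma\le2/(m+M)$. Then $P_{\rho,\gamma}$ has exactly one stationary distribution $\pi_{\rho,\gamma}$. If $\gamma\le1/M$, then for all $\bv\in\R^n\times\R^n$ and all integers $t\ge1$,
\begin{equation*}
W_2^2(\delta_\bv P_{\rho,\gamma}^t,\pi_{\rho,\gamma})\le C(1-\gamma m)^{2(t-1)}W_2^2(\delta_\bv,\pi_{\rho,\gamma}).
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The second result bounds the bias. It includes the step sizes $1/M<\gamma\le2/(m+M)$, which are allowed in \cite[Prop.~3]{faye} although the lemmas used there assume $\gamma<1/M$.

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold and $0<\gamma\le2/(m+M)$. Then
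\begin{equation*}
W_2^2(\pi_\rho,\pi_{\rho,\gamma})\le\frac{2C}{m}\,n\gamma M\Big(1+\frac{\gamma M}{2}\Big).
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

These two propositions are the counterparts of those in \cite{faye}. It is now known that the squared bias of ULA is in fact $\mathcal{O}(\gamma^2)$ under \eqref{eq:mM} \cite{pw}, and this has been extended to noisy gradients \cite{paulin}. The proof in \cite{pw} uses the spectral calculus of the Langevin generator and an approximation argument. The elementary tools of this paper reach the same order.

\begin{proposition}\label{prop:first}
Under the hypotheses of Proposition~\ref{prop:bias},
\begin{equation*}
W_2^2(\pi_\rho,\pi_{\rho,\gamma})\le\frac{8C}{m}\,n\gamma^2M^2 .
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

\subsection{Revisiting the original constants}
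The statements in \cite{faye} involve the constant
\begin{equation*}
C_1=1+\rho^{-2}\|\bQ^{-1}\|^2=1+\rho^2\|\bK\|^2 .
\end{equation*}

\subsubsection{Convergence}
The inequality of \cite[Prop.~2]{faye} is that of Proposition~\ref{prop:conv} with $C_1$ in place of $C$. For $\rho\ge1$ one has $C\le C_1$, so it follows as printed. For $\rho<1$ the constant $C_1$ is too small. This appears to be a misprint, since the last display of \cite[App.~B]{faye} contains $C$.

Indeed, take any $\bA$, $g(\bz)=\|\bz\|^2/2$, $m_g=M_g=1$ and $\bv=(\mathbf{0},s\bu)$, where $\bu$ is a unit leading eigenvector of $\bK$. The law $\delta_\bv P_{\rho,\gamma}$ has mean $s(1-\gamma M)(\bK\bu,\bu)+\mathcal{O}(1)$ and a covariance independent of $s$. Therefore
\begin{equation*}
\lim_{s\to\infty}\frac{W_2^2(\delta_\bv P_{\rho,\gamma},\pi_{\rho,\gamma})}{W_2^2(\delta_\bv,\pi_{\rho,\gamma})}=C(1-\gamma M)^2 ,
\end{equation*}
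and no constant below $C$ is valid for all small $\gamma$.

\subsubsection{Bias}
With $\tilde m=m+\rho^{-2}\le M$, the inequality of \cite[Prop.~3]{faye} reads $W_2^2(\pi_\rho,\pi_{\rho,\gamma})\le\mathcal{B}$, where
\begin{equation*}
\mathcal{B}=\frac{2C_1}{m}\,n\gamma M^2\Big(1+\frac{\gamma^2M^2}{12}+\frac{\gamma M^2}{2\tilde m}\Big).
\end{equation*}
The bracket is at least $1+\gamma M/2$. If $M\ge1$, then $MC_1\ge M+\|\bK\|^2\ge C$, because $M\rho^2\ge1$. If $M<1$, then $\rho>1$ and $C_1\ge C$. Proposition~\ref{prop:bias} thus gives, for all admissible parameters,
\begin{equation}\label{eq:repair}
W_2^2(\pi_\rho,\pi_{\rho,\gamma})\le\max(1,1/M)\,\mathcal{B}.
\end{equation}
So the original inequality holds as printed whenever $M\ge1$, in particular whenever $\rho\le1$. By Proposition~\ref{prop:first}, it also holds as printed when $M<1$ and $\gamma\le1/4$.

In the remaining case it can fail. Take $n=1$, $\bA=1$, $\sigma=1$, $\by=0$, $g(z)=z^2/2$, $\rho\ge1$, $\beta=\rho^{-2}$ and $\gamma=1/M=\rho^2/2$. Then $\bK=1/(1+\rho^2)$, $C_1\le5/4$ and $\mathcal{B}=19C_1/3<8$. The second moment of $z$ is $\rho^2/(2-\bK)\le2\rho^2/3$ under $\pi_\rho$. Under $\pi_{\rho,\gamma}$ it is at least the variance $2\gamma=\rho^2$ of the injected noise. Hence
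\begin{equation*}
W_2^2(\pi_\rho,\pi_{\rho,\gamma})\ge\big(1-\sqrt{2/3}\big)^2\rho^2\ge\frac{1}{15M},
\end{equation*}
which exceeds $\mathcal{B}$ for $\rho^2\ge240$. The factor $1/M$ in \eqref{eq:repair} is therefore necessary in general, up to a numerical constant.

\section{Conclusion}
This paper rederived the convergence and bias guarantees of LwSGS without stochastic calculus, under the original assumptions and for the original step sizes. The reference process was a Hamiltonian trajectory of duration $\sqrt{2\gamma}$ instead of a diffusion of duration $\gamma$, which reduced the discretization analysis to Taylor's formula. The original constants were corrected where they fail, and the same tools gave a bias of first order in the step size.

\appendices

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
A kernel that applies an $\ell$-Lipschitz map and adds an independent Gaussian vector preserves $\mathcal{P}_2$ and is $\ell$-Lipschitz for $W_2$. To see this, apply it to both members of an optimal coupling with the same noise. The three kernels of Section~\ref{sec:model} have this form.
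\begin{itemize}
\item For $L$, the map $\bz\mapsto(\bmu(\bz),\bz)$ is $\sqrt{C}$-Lipschitz.
\item For $T$, the map $G$ is $(1-\gamma m)$-Lipschitz, by \eqref{eq:mM} and $\gamma M-1\le1-\gamma m$.
\item For $R$, the Jacobian has the two blocks $\gamma\rho^{-2}\bI$ and $(1-\gamma\rho^{-2})\bI-\gamma\beta\nabla^2g$, so the Lipschitz constant $\ell_R$ is finite. If $\gamma\le1/M$, the second block lies between $\mathbf{0}$ and $(1-\gamma\rho^{-2})\bI$. The two norms then sum to at most one, and $\ell_R\le1$.
\end{itemize}
By Banach's fixed point theorem, $\nu_\gamma T=\nu_\gamma$ for some $\nu_\gamma\in\mathcal{P}_2$. The measure $\pi_{\rho,\gamma}=\nu_\gamma L$ is stationary, since $\nu_\gamma LRL=\nu_\gamma TL$. The factorization $P_{\rho,\gamma}^t=RT^{t-1}L$ yields
\begin{equation*}
W_2(\delta_\bv P_{\rho,\gamma}^t,\pi_{\rho,\gamma})\le\ell_R\sqrt{C}\,(1-\gamma m)^{t-1}W_2(\delta_\bv,\pi_{\rho,\gamma}),
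\end{equation*}
which gives the stated bound when $\gamma\le1/M$. In all cases it shows that $P_{\rho,\gamma}^t\varphi\to\pi_{\rho,\gamma}(\varphi)$ pointwise for bounded Lipschitz $\varphi$. By dominated convergence, any stationary $\tau$ satisfies $\tau(\varphi)=\tau(P_{\rho,\gamma}^t\varphi)\to\pi_{\rho,\gamma}(\varphi)$, so $\tau=\pi_{\rho,\gamma}$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}
Two classical facts are used. Let $F$ be $\mathcal{C}^2$ and strongly convex with bounded Hessian, and let $\bq_0$ have density proportional to $e^{-F}$. First, the Hamiltonian flow
\begin{equation}\label{eq:flow}
\dot\bq_s=\bp_s,\qquad\dot\bp_s=-\nabla F(\bq_s)
\end{equation}
preserves the energy $F(\bq)+\|\bp\|^2/2$ and, by Liouville's theorem, the Lebesgue measure \cite[\S16]{arnold}. So if $\bp_0\sim\mathcal{N}(\mathbf{0},\bI)$ is independent of $\bq_0$, the law of $(\bq_s,\bp_s)$ does not depend on $s$. Second, integration by parts gives
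\begin{equation}\label{eq:ibp}
\begin{gathered}
\E\nabla F(\bq_0)=\mathbf{0},\qquad\E[\bq_0^\top\nabla F(\bq_0)]=n,\\
\E\|\nabla F(\bq_0)\|^2=\E\operatorname{tr}\nabla^2F(\bq_0).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:three}
If $\gamma\le1/M$, then for all $\ba,\bb,\bc\in\R^n$,
\begin{multline*}
\|\ba-\bc-\gamma(\nabla U(\bb)-\nabla U(\bc))\|^2\\
\le(1-\gamma m)\|\ba-\bc\|^2+\gamma M\|\ba-\bb\|^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Let $\bH$ be the average of $\gamma\nabla^2U$ over the segment $[\bc,\bb]$. Its eigenvalues lie in $[\gamma m,\gamma M]\subset[0,1]$, and the vector on the left is $(\bI-\bH)(\ba-\bc)+\bH(\ba-\bb)$. Apply the convexity of the square to each coordinate in an orthonormal eigenbasis of $\bH$.
\end{proof}

Set $\mathcal{W}=W_2(\nu,\nu_\gamma)<\infty$. Since $\pi_\rho=\nu L$ and $\pi_{\rho,\gamma}=\nu_\gamma L$,
\begin{equation}\label{eq:lift}
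W_2^2(\pi_\rho,\pi_{\rho,\gamma})\le C\,\mathcal{W}^2 .
\end{equation}
It remains to prove that $\mathcal{W}^2\le\gamma M(2+\gamma M)\,n/m$.

\medskip\noindent\emph{Case $\gamma\le1/M$.}
Let $(\bq_0,\bZ)$ be an optimal coupling of $\nu$ and $\nu_\gamma$. Draw $\bp_0\sim\mathcal{N}(\mathbf{0},\bI)$ and $\bzeta$ as in \eqref{eq:zeta}, independently of each other and of this pair. Run \eqref{eq:flow} with $F=U$ up to time $h=\sqrt{2\gamma}$. By Taylor's formula and \eqref{eq:T},
\begin{align*}
\bq_h&=\bq_0+h\bp_0-\gamma\int_0^h\nabla U(\bq_s)\,w(s)\,\dd s&&\sim\nu,\\
\bZ'&:=\bZ+h\bp_0-\gamma\nabla U(\bZ)+\bzeta&&\sim\nu_\gamma,
\end{align*}
where $w(s)=(h-s)/\gamma$ is a probability density on $[0,h]$. Subtract the two lines. As $\bzeta$ is centered and independent of the rest, Jensen's inequality and Lemma~\ref{lem:three} with $(\ba,\bb,\bc)=(\bq_0,\bq_s,\bZ)$ give
\begin{multline*}
\mathcal{W}^2\le\E\|\bq_h-\bZ'\|^2\le(1-\gamma m)\mathcal{W}^2\\
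+\gamma M\int_0^h\E\|\bq_s-\bq_0\|^2w(s)\,\dd s+\frac{n\gamma^2}{\rho^2}.
\end{multline*}
Every $\bp_r$ is standard Gaussian, so
\begin{equation*}
\E\|\bq_s-\bq_0\|^2\le s\int_0^s\E\|\bp_r\|^2\,\dd r=ns^2 .
\end{equation*}
Since $\int_0^hs^2w(s)\,\dd s=\gamma/3$, it follows that
\begin{equation*}
\mathcal{W}^2\le\frac{n\gamma}{m}\Big(\frac M3+\frac1{\rho^2}\Big)\le\frac43\,\frac{n\gamma M}{m},
\end{equation*}
which is stronger than required.

\medskip\noindent\emph{Case $1/M<\gamma\le2/(m+M)$.}
Here $\gamma M(2+\gamma M)\ge3$, and the independent coupling suffices. Let $\bY\sim\nu$ and $\bZ\sim\nu_\gamma$ be independent, $D=\E\|\bY-\bZ\|^2$ and $\theta=\gamma(2-\gamma m)$. Because $\gamma/\rho^2\le\gamma(M-m)\le2-2\gamma m$, the total noise in \eqref{eq:T} has second moment at most $n\gamma(2+\gamma/\rho^2)\le2n\theta$. Therefore
\begin{align*}
D&\le\E\|\bY-G(\bZ)\|^2+2n\theta\\
&=\E\|G(\bY)-G(\bZ)\|^2+2\gamma n-\gamma^2\E\operatorname{tr}\nabla^2U(\bY)+2n\theta\\
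&\le(1-\gamma m)^2D+3n\theta .
\end{align*}
The three lines use $\nu_\gamma T=\nu_\gamma$, \eqref{eq:ibp} and \eqref{eq:mM}, respectively. As $1-(1-\gamma m)^2=m\theta$,
\begin{equation}\label{eq:large}
\mathcal{W}^2\le D\le3n/m ,
\end{equation}
which completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}
The strategy is that of \cite{pw}: a corrector is added to an exact chain so that the one-step error becomes conditionally centered. In \cite{pw} the corrector solves a Poisson equation for the diffusion. Here the exact chain is the proximal sampler \cite{lst}, for which the corrector is simply $\gamma\nabla U$. The Gaussian approximation obtained from \eqref{eq:quarter} below could also be deduced from the Stein discrepancy bound of \cite{lnp}.

By \eqref{eq:lift} and \eqref{eq:large}, it suffices to prove $\mathcal{W}^2\le8n\gamma^2M^2/m$ for $\gamma\le1/M$. Let $\Phi(\bz)=\bz+\gamma\nabla U(\bz)$, and let $\mathcal{D}<\infty$ be the infimum of $\E\|\Phi(\bY)-\bZ\|^2$ over couplings $\bY\sim\nu$, $\bZ\sim\nu_\gamma$. Take any such coupling and an independent $\beps\sim\mathcal{N}(\mathbf{0},\bI)$. Set
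\begin{equation*}
\bS=\bY+\sqrt\gamma\,\beps,\qquad F(\bq)=U(\bS+\sqrt\gamma\,\bq)+\tfrac12\|\bq\|^2 .
\end{equation*}
Given $(\bY,\bZ,\beps)$, draw independently $\bq_0$ with density proportional to $e^{-F}$ and $\bp_0\sim\mathcal{N}(\mathbf{0},\bI)$, and run \eqref{eq:flow}. With $\bB=(\bI+\gamma\rho^{-2}\bK)^{1/2}$, define
\begin{equation*}
\bY'=\bS+\sqrt\gamma\,\bq_{\pi/2},\quad\bZ'=G(\bZ)+\sqrt\gamma\,(\beps+\bB\bp_0).
\end{equation*}
By Bayes' rule, $\bY'$ and $\bY$ have the same law given $\bS$, so $\bY'\sim\nu$. By \eqref{eq:T} and \eqref{eq:zeta}, $\bZ'\sim\nu_\gamma$. Moreover $\Phi(\bY')=\bS+\sqrt\gamma\,\nabla F(\bq_{\pi/2})$, so that
\begin{equation}\label{eq:diff}
\Phi(\bY')-\bZ'=\bY-G(\bZ)+\sqrt\gamma\,\be,
\end{equation}
where $\be=\nabla F(\bq_{\pi/2})-\bB\bp_0$. By \eqref{eq:ibp}, $\be$ is centered given $(\bY,\bZ,\beps)$.

Integrating the derivative of $\sin(s)\nabla F(\bq_s)+\cos(s)\bp_s$ gives
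\begin{equation}\label{eq:quarter}
\nabla F(\bq_{\pi/2})-\bp_0=\int_0^{\pi/2}\!\sin(s)\big(\nabla^2F(\bq_s)-\bI\big)\bp_s\,\dd s .
\end{equation}
Now $\|\nabla^2F-\bI\|\le\gamma M$, $\|\bB-\bI\|\le\gamma M/2$ and $\E\|\bp_s\|^2=n$. Minkowski's inequality thus yields $\E\|\be\|^2\le\frac94n\gamma^2M^2$.

In \eqref{eq:diff}, bound $\bY-G(\bZ)$ by Lemma~\ref{lem:three} with $(\ba,\bb,\bc)=(\Phi(\bY),\bY,\bZ)$. Since $\E\|\Phi(\bY)-\bY\|^2\le n\gamma^2M$ by \eqref{eq:ibp},
\begin{equation*}
\mathcal{D}\le(1-\gamma m)\,\E\|\Phi(\bY)-\bZ\|^2+\big(1+\tfrac94\big)n\gamma^3M^2 .
\end{equation*}
Taking the infimum over couplings gives $\mathcal{D}\le\frac{13}{4}n\gamma^2M^2/m$. Finally, as $m\le M$,
\begin{equation*}
\mathcal{W}\le\sqrt{\mathcal{D}}+\gamma\sqrt{nM}\le\Big(1+\frac{\sqrt{13}}2\Big)\gamma M\sqrt{\frac nm},
\end{equation*}
and $(1+\sqrt{13}/2)^2<8$.\hfill$\square$

\end{document}
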